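# Splitting a sum of convex functions with smooth nonnegative weights into convex and smooth parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every function $h=\sum_{i=1}^m p_if_i$ on $\mathbb R^n$, with $p_i$ nonnegative and $C^1$ and $f_i$ finite convex, is a convex function plus a $C^1$ function. Hence two weighted terms always suffice, and one suffices if $h>0$. The same holds for nondecreasing $C^1$ superpositions of convex functions and, under an integrability condition, for a continuum of scenarios. The proof constructs, for convex $f$ and continuous $p\ge0$, a convex function whose subdifferential is $p\,\partial f$ plus a continuous map. On a ball, the gradient of the smooth part can retain any concave modulus of continuity of the $\nabla p_i$, up to a factor independent of $n$. The local splitting theorem holds in every reflexive Banach space, and it holds in a separable Banach space if and only if the dual is separable.

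**Key words.** Nondifferentiable optimization, decision-dependent probabilities, lower-$C^1$ functions, d.c. functions, Asplund spaces.

## 1 Introduction

We study the functions

$$h(x)=\sum_{i=1}^m p_i(x)f_i(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

with smooth (i.e., continuously differentiable) weights $p_i\ge0$ and finite convex costs $f_i$. Kiwiel [Kiw94] gave a bundle method for minimizing them. His motivation, due to Ruszczyński, came from stochastic programs whose scenario probabilities depend on the decision; see [HBT18] for later models. He had previously treated [Kiw86] the apparently much narrower class

$$h=g+r,\qquad g\ \text{continuous convex},\quad r\ \text{smooth}, \tag{1.2}$$

which is also a standard setting for proximal methods [FuM81] and nonsmooth critical point theory [Szu86]. We say that $h$ *splits* if (1.2) holds. How much larger is the class (1.1), and how does it grow with the number $m$ of scenarios?

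We prove that the two classes coincide. Moreover, $m=2$ gives the whole class, and $m=1$ gives all its positive members (Theorem 4.2). Thus an expected cost (1.1) that is bounded below is, up to an additive constant, the smooth probability of a single event times a single convex loss. These facts follow from a property of subdifferentials (Theorem 3.4): for convex $f$ and merely continuous $p\ge0$, there are a convex $g$ and a continuous $v$ with

$$\partial g(x)=p(x)\,\partial f(x)+v(x)\quad\forall x. \tag{1.3}$$

Two cases of the splitting are classical. If the $\nabla p_i$ are locally Lipschitz, then $h$ is lower-$C^2$ and splits locally with a quadratic $r$ [Roc82]. If $n=1$, one may collect the jumps of $h'$ in $g'$. For d.c. weights (differences of convex functions), the theorems of [Har59, VeZ09] show that $h$ is d.c., without making either part smooth. In general $h$ is not even d.c.: consider $p(x_1)|x_2|$ with $p'$ not locally of bounded variation. It is lower-$C^1$ in the sense of [Spi81], but such functions need not split; cf. [CaS04, §2.1] and Remark 6.3. To our knowledge, the splitting of (1.1) is new even for $n=2$ and Hölder continuous $\nabla p_i$, and so is (1.3).

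Our results concern representation. Any theorem about (1.2) whose statement involves only $h$ and $\partial h$ now applies to (1.1). However, $g$ is obtained by an infinite process, and no pointwise formula can replace it (Remark 6.4). The method of [Kiw94] therefore keeps its computational role.

In §2 we describe the construction for a single term, and in §3 we prove that it converges. Sums, superpositions and integrals are treated in §4. Dimension-free estimates are derived in §5, and §6 shows where splitting fails.

Our notation is as follows. $X$ is a real Banach space, $|\cdot|$ is the norm of $X$ or $X^*$, $B_\rho=\{x:|x|<\rho\}$ and $t_+=\max\{t,0\}$. Smoothness is meant in the Fréchet sense. $\mathcal C$ is the cone of convex functions $X\to\mathbb R$ that are bounded, and hence Lipschitz, on bounded sets; on $\mathbb R^n$ it contains all finite convex functions. The space $\mathcal D=\mathcal C-\mathcal C$ is closed under positive parts, since $(a-b)_+=\max\{a,b\}-b$. We write $\partial$ for the Clarke subdifferential and put $\sigma_f(x)=\min\{|s|:s\in\partial f(x)\}$. The relation $g'=pf'+v$ means that the one-sided directional derivatives satisfy $g'(x;d)=p(x)f'(x;d)+\langle v(x),d\rangle$ for all $x,d$. A locally Lipschitz $r$ with $r'=v$ for a continuous $v:X\to X^*$ is smooth. A convex $L$-Lipschitz function on a ball has a convex $L$-Lipschitz extension to $X$.

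## 2 The construction

Let $Q(x,y)=2|x|^2+2|y|^2-|x+y|^2\ge0$. In §§2–3 we assume that the norms of $X$ and $X^*$ are locally uniformly rotund, i.e., in both spaces

$$Q(x,y_k)\to0\quad\Longrightarrow\quad |y_k-x|\to0. \tag{2.1}$$

This holds in Euclidean and Hilbert spaces, where $Q(x,y)=|x-y|^2$. If $X$ is reflexive or $X^*$ is separable, it holds after an equivalent renorming [DGZ93, Chaps. II and VII].

We need two known regularizations, whose short proofs we include. The first is the Moreau envelope, written in dual form. The second is due to Cepedello Boiso [Cep98].

**Lemma 2.1.** *For $f\in\mathcal C$ with conjugate $f^*$ and $\lambda>0$, let*
$$E_\lambda f(x)=\max_{s\in X^*}\{\langle s,x\rangle-f^*(s)-\lambda|s|^2/2\}.$$
*Then $E_\lambda f\in\mathcal C$ is smooth, $0\le f-E_\lambda f\le\lambda\sigma_f^2/2$ and $|\nabla E_\lambda f|\le\sigma_f$.*

**Proof.** The maximand $\phi_x$ is weak\* upper semicontinuous, and $\phi_x(s)\le f(x)-\lambda|s|^2/2$ with equality on $\partial f(x)$. Hence a maximizer $s(x)$ exists, $s(x)\in\partial E_\lambda f(x)$, and
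$$f(x)-\lambda\sigma_f(x)^2/2\le E_\lambda f(x)\le f(x)-\lambda|s(x)|^2/2 .$$
In particular $|s(x)|\le\sigma_f(x)$. Comparing $s(x)$ with the midpoint of $s(x)$ and $s(y)$ gives $\phi_x(s(x))-\phi_x(s(y))\ge\lambda Q(s(x),s(y))/4$. Exchanging $x$ and $y$ and adding, we get
$$\lambda Q(s(x),s(y))/2\le\langle s(x)-s(y),x-y\rangle .$$
So $s(\cdot)$ is continuous by (2.1), and a convex function with a continuous subgradient selection is smooth. □

**Lemma 2.2.** *If $u:X\to\mathbb R_+$ is continuous, then the functions*
$$u_k(x)=\inf_y\{u(y)+kQ(x,y)\},\qquad k=1,2,\dots, \tag{2.2}$$
*belong to $\mathcal D$, and $0\le u_k\uparrow u$ pointwise.*

**Proof.** We have $0\le u_k\le u_{k+1}\le u$ and $u_k(x)\le u(0)+k|x|^2$. The function $2k|x|^2-u_k(x)=\sup_y\{k|x+y|^2-2k|y|^2-u(y)\}$ is convex, so $u_k\in\mathcal D$. If $y_k$ attains (2.2) to within $1/k$, then $kQ(x,y_k)\le u(x)+1$. Thus $y_k\to x$ and $u_k(x)\ge u(y_k)-1/k\to u(x)$. □

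Now fix $f\in\mathcal C$ and a continuous $p:X\to\mathbb R_+$ that is bounded on bounded sets. Call $(g,\pi,v)$ a *model* with *weight* $\pi$ if $g:X\to\mathbb R$ is Lipschitz on bounded sets, $\pi:X\to\mathbb R$ and $v:X\to X^*$ are continuous and bounded on bounded sets, and

$$g'=\pi f'+v, \tag{2.3a}$$
$$g(y)-g(x)\ge\pi(x)[f(y)-f(x)]+\langle v(x),y-x\rangle\quad\forall x,y. \tag{2.3b}$$

Sums of models are models. If $\pi\ge0$ then $g$ is convex, because by (2.3b) it has the subgradients $\pi(x)\partial f(x)+v(x)$ at every $x$. We start from a model whose weight is too large and remove the excess by adding models with nonpositive weights.

**Algorithm 2.3.**

**Step 0** (*Initial model*). Choose $\epsilon_0>0$ and a model $(g^0,p^0,v^0)$ with $p^0\ge p$. Put $u=p^0-p$ and $k=1$.

**Step 1** (*Target*). With $u_k$ from (2.2), set $q^k=u_k-(p^0-p^{k-1})$ and $\epsilon_k=2^{-k}\epsilon_0$.

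**Step 2** (*Correction*). Find a model $(e^k,-w^k,z^k)$ such that $e^k(0)=0$, $w^k\in\mathcal D$ and
$$0\le w^k\le q^k\ \text{ on }X,\qquad w^k\ge q^k-\epsilon_k\ \text{ on }B_k, \tag{2.4}$$
$$|z^k|\le w^k\sigma_f+\epsilon_k\ \text{ on }X. \tag{2.5}$$

**Step 3** (*Update*). Set $(g^k,p^k,v^k)=(g^{k-1}+e^k,\ p^{k-1}-w^k,\ v^{k-1}+z^k)$, and return to Step 1 with $k+1$ in place of $k$.

If $p\le1$, Step 0 may use $(f,1,0)$. In general, let $N=(\sigma_f(0)+1)E_1(|\cdot|)$ and $F=f+N$. Then $F-|\cdot|$ is bounded below, so $\beta(t)=\sup\{p(x):F(x)\le t\}$ is finite and nondecreasing (here $\sup\emptyset=0$). Let $\theta$ have derivative $\theta'(t)=\int_t^{t+1}\beta$. Since $\theta$ is smooth, convex and nondecreasing, we may take $g^0=\theta\circ F$, $p^0=\theta'\circ F\ge p$ and $v^0=p^0\nabla N$.

The essential requirement of Step 2 is (2.5), which bounds the correction independently of how fast $q^k$ oscillates. We meet it with a smoothed maximum, a familiar device for gluing convex functions (cf. [Aza13]). Below, $q=q^k$ and $\epsilon=\epsilon_k$.

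**Procedure 2.4** (*weight reduction*).

(i) Choose $K,L>0$ and convex $L$-Lipschitz functions $a,b$ on $X$ such that $a-b\le\min\{q,K\}$ on $X$ and $a-b=q$ on $B_k$.

(ii) Set $\mu=\epsilon/(2L^2)$, $\tilde a=E_\mu a$, $\tilde b=E_\mu b+\epsilon/4$ and $\eta=\epsilon/(KL)$.

(iii) Choose $\lambda>0$ so small that $\tilde f=E_\lambda f$ satisfies $f-\tilde f\le\eta\epsilon/2$ on $B_k$.

(iv) Return the following functions, with the constant chosen so that $e(0)=0$:
$$w=[\tilde a-\tilde b-(f-\tilde f)/\eta]_+,\qquad e=\eta\,(w^2/2+K\tilde b)+\text{const},$$
$$z=w\nabla\tilde f+\eta\,[w\nabla\tilde a+(K-w)\nabla\tilde b].$$

**Lemma 2.5.** *If $0\le q\in\mathcal D$, then Procedure 2.4 can be carried out, and $(e,-w,z)$ has the properties demanded in Step 2.*

**Proof.** By Lipschitz extension, $q=a-b_1$ on $B_{k+1}$ with $a,b_1$ convex and Lipschitz on $X$. Let $b=b_1+C(|\cdot|-k)_+$, with $C>0$ so large that $a\le b$ outside $B_{k+1}$. Since $q\ge0$, this gives (i). Lemma 2.1 makes (iii) possible, and it yields $\tilde f\le f$ and
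$$a-b-\epsilon/2\le\tilde a-\tilde b\le a-b .$$
Hence $w\in\mathcal D$ satisfies (2.4) and $w\le K$. Therefore $|z|\le w\sigma_f+\eta KL$, which is (2.5).

The function $t\mapsto t_+^2/2$ is smooth, so the chain rule gives $e'=-wf'+z$. It is also convex, so, writing $\Delta\phi=\phi(y)-\phi(x)$, we have
$$\Delta e\ge-w(x)\Delta f+w(x)\Delta\tilde f+\eta w(x)\Delta\tilde a+\eta[K-w(x)]\Delta\tilde b .$$
The last three coefficients are nonnegative, and $\tilde f,\tilde a,\tilde b$ are convex. Their gradient inequalities give $\Delta e\ge-w(x)\Delta f+\langle z(x),y-x\rangle$, which is (2.3b). □

## 3 Convergence

We pass to the limit in the three components of the model, beginning with the weights.

**Lemma 3.1.** *Algorithm 2.3 is well defined, each $g^k$ is convex, and $p^k\downarrow p$ pointwise.*

**Proof.** We have $q^1=u_1$ and $q^{k+1}=(u_{k+1}-u_k)+(q^k-w^k)$. By Lemma 2.2, (2.4) and induction, $0\le q^k\in\mathcal D$, so Lemma 2.5 applies for every $k$. Next,
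$$p^k-p=(u-u_k)+(q^k-w^k).$$
Both terms on the right are nonnegative and tend to $0$ pointwise. Also $p^k\le p^{k-1}$. Since $p^k\ge p\ge0$, $g^k$ is convex. □

**Lemma 3.2.** *The maps $v^k$ converge pointwise in norm to a continuous map $v$, and*
$$|v-v^k|\le(p^k-p)\sigma_f+\epsilon_k,\qquad k\ge0. \tag{3.1}$$

**Proof.** Since $\sum_{j>k}w^j=p^k-p$ and $\sum_{j>k}\epsilon_j=\epsilon_k$, summing (2.5) gives convergence and (3.1). If $f$ is $L$-Lipschitz near $x$, then (3.1) and the continuity of $v^k$, $p^k$ and $p$ imply
$$\limsup_{y\to x}|v(y)-v(x)|\le2L[p^k(x)-p(x)]+2\epsilon_k .$$
The right side vanishes as $k\to\infty$. □

**Lemma 3.3.** *The functions $g^k$ converge pointwise to some $g\in\mathcal C$ with $g'=pf'+v$.*

**Proof.** By (2.3a), for $x,d\in X$ and $t>0$,
$$g^k(x+td)-g^k(x)=\int_0^t\big[p^k(x+\tau d)f'(x+\tau d;d)+\langle v^k(x+\tau d),d\rangle\big]\,d\tau. \tag{3.2}$$
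Here $0\le p^k\le p^0$ and $|v^k|\le|v^0|+p^0\sigma_f+\epsilon_0$, and these majorants are bounded on bounded sets. Since $g^k(0)=g^0(0)$, dominated convergence in (3.2) with $x=0$ shows that $g^k$ converges pointwise to a function $g\in\mathcal C$. Likewise, (3.2) holds for $(g,p,v)$ and all $x$. The function $\tau\mapsto f'(x+\tau d;d)$ is right-continuous, being the right derivative of a convex function. Divide by $t$ and let $t\downarrow0$. □

The directional derivative of a continuous convex function is the support function of its subdifferential. Hence Lemmas 3.2–3.3, with $(g^0,p^0,v^0)=(f,1,0)$ when $p\le1$, prove the following result.

**Theorem 3.4.** *Suppose (2.1) holds, $f\in\mathcal C$, and $p:X\to\mathbb R_+$ is continuous and bounded on bounded sets. Then there exist $g\in\mathcal C$ and a continuous $v:X\to X^*$ such that $g'=pf'+v$, i.e., (1.3) holds. If $p\le1$ and $\epsilon>0$, one can also have $|v|\le(1-p)\sigma_f+\epsilon$.* □

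**Remark 3.5.** In $\mathbb R^n$ the boundedness assumptions hold automatically. If $p\le1$ and $f$ is $L$-Lipschitz, the last estimate makes $g$ Lipschitz with constant $L+\epsilon$, however irregular the continuous function $p$ may be.

## 4 Sums, superpositions and integrals

The splitting of (1.1) now follows term by term.

**Theorem 4.1.** *Let $X$ be reflexive or have a separable dual, and let $h=\sum_{i=1}^mp_if_i$ with smooth $p_i\ge0$ and continuous convex $f_i$ on $X$. Then $h$ splits on a neighborhood of each point. If the $p_i$ and $f_i$ are bounded on bounded sets, then $h$ splits on $X$.*

**Proof.** Renorm $X$ so that (2.1) holds. In the bounded case, Theorem 3.4 gives $g_i\in\mathcal C$ with $g_i'=p_if_i'+v_i$. Then $r=h-\sum_ig_i$ satisfies $r'=\sum_i(f_i\nabla p_i-v_i)$, so $r$ is smooth. For the local statement, apply Theorem 3.4 to Lipschitz convex functions and bounded continuous nonnegative weights that agree with $f_i$ and $p_i$ near the given point. □

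In finite dimensions the class has several equivalent descriptions. Condition (d) below says that the form of the subdifferential formula [Kiw94, (1.2)] already characterizes it.

**Theorem 4.2.** *For $h:\mathbb R^n\to\mathbb R$ the following are equivalent.*

(a) *$h$ has the form (1.1) with $m=2$.*

(b) *$h$ has the form (1.1) for some $m$.*

(c) *$h(x)=\Phi(x,f_1(x),\dots,f_m(x))$, where the $f_i$ are finite convex, $\Phi$ is smooth near the graph of $(f_1,\dots,f_m)$, and its last $m$ partial derivatives are nonnegative on that graph.*

(d) *$h$ is locally Lipschitz and $\partial h(x)\subset\sum_{i=1}^mp_i(x)\partial f_i(x)+v(x)$ for all $x$, with finite convex $f_i$, continuous $p_i\ge0$ and continuous $v$.*

(e) *$h$ splits on $\mathbb R^n$.*

(f) *$h$ splits on a neighborhood of each point.*

*If $h>0$ everywhere, they are also equivalent to:*

(g) *$h=pf$ with a smooth $p:\mathbb R^n\to(0,1]$ and a finite convex $f>0$.*

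**Proof.** The implications (g)⇒(a)⇒(b)⇒(c) and (e)⇒(f) are clear, and (c)⇒(d) is the chain rule [Cla83, Thm 2.3.9].

(d)⇒(e). Take $g_i,v_i$ from Theorem 3.4 and let $r=h-\sum_ig_i$. Almost everywhere, $h$ and all $f_i$ are differentiable, and there $\nabla r=v-\sum_iv_i$. Mollification shows that a locally Lipschitz function whose gradient agrees almost everywhere with a continuous map is smooth.

In the remaining steps $\Theta=\psi(|\cdot|^2)$, where $\psi$ is convex, increasing and $C^2$. Since $\nabla^2\Theta\succeq2\psi'(|\cdot|^2)I$, we can make both $\Theta$ and the least eigenvalue of $\nabla^2\Theta$ exceed any given locally bounded function.

(f)⇒(e). Cover $\mathbb R^n$ by open balls on which $h=g_k+r_k$, and take a locally finite subordinate $C^\infty$ partition of unity $\{\chi_k\}$. Then $\sum_k\chi_kr_k$ is smooth. The function $\gamma=\sum_k\chi_kg_k$ is lower-$C^2$, so on each ball it becomes convex after adding a multiple of $|\cdot|^2$ [Roc82]. Thus $\gamma+\Theta$ is locally convex, and hence convex, for a suitable $\Theta$.

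(e)⇒(a). If $h=g+r$ and $\Theta\ge r$, then $h=1\cdot(g+\Theta)+(\Theta-r)\cdot(-1)$.

(e)⇒(g). If $h=g+r>0$, then $\log h$ satisfies (c) with $f_1=g$ and $\Phi(x,t)=\log(t+r(x))$. Hence it has a splitting $\log h=\tilde g+\tilde r$. Take $\Theta\ge\tilde r$, $p=\exp(\tilde r-\Theta)$ and $f=\exp(\tilde g+\Theta)$. □

**Remark 4.3.** In (g), positivity cannot be relaxed to nonnegativity. The function $h(x)=|x^2-1|=2(x^2-1)_+-(x^2-1)$ splits on $\mathbb R$. If $h=pf$ with smooth $p\ge0$ and convex $f$, its kinks force $p(\pm1)>0$. Then $f(\pm1)=0$ and $f(0)\le0$, contradicting $h(0)=1$.

**Remark 4.4.** By (c), the class (1.2) on $\mathbb R^n$ is closed under nondecreasing smooth superpositions and under products of nonnegative members. Weights of either sign can be handled by applying Theorem 3.4 to $p_+$ and $(-p)_+$. Consequently, on $\mathbb R^n$ the space $\mathcal D+C^1$ is an algebra, closed under superposition with every smooth $\Phi:\mathbb R^m\to\mathbb R$. The corresponding theorem for $\mathcal D$ [Har59] needs a d.c. outer function.

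The estimate in Theorem 3.4 lets us treat infinitely many scenarios.

**Theorem 4.5.** *Let $(\Xi,\mu)$ be a measure space. Let $p(x,\xi)\ge0$ be smooth and $f(x,\xi)$ be finite convex in $x\in\mathbb R^n$, both being measurable in $\xi$. Suppose that for every ball $B$,*
$$\int_\Xi\sup_B\,(p+|\nabla_xp|)\;\sup_B|f|\;d\mu<\infty .$$
*Then $h(x)=\int_\Xi p(x,\xi)f(x,\xi)\,d\mu$ splits on $\mathbb R^n$.*

**Proof.** By Theorem 4.2 it suffices to split $h$ on $B=B_\rho$. Let $c(\xi)=\sup_B(p+|\nabla_xp|)$. Discard the set $\{c=0\}$ and replace $(p,f)$ by $(p/c,cf)$. Now $p+|\nabla_xp|\le1$ on $B$, and $\sup_{B_{2\rho}}|f|$ is integrable. Hence so is the Lipschitz constant $L(\xi)$ of $f(\cdot,\xi)$ on $B$. By dominated convergence,
$$h'=v_0+\int pf'\,d\mu\quad\text{on }B,$$
where $v_0=\int f\nabla_xp\,d\mu$ is continuous.

For $j\ge1$, let $\pi_j(\cdot,\xi)$ be the first member of a fixed dense sequence in $C(\bar B)$ that lies within $4^{-j}$ of $p(\cdot,\xi)$. Put $s_0=0$ and $s_j=(\pi_j-2\cdot4^{-j})_+$. Then $s_j\le s_{j+1}$ and $0\le p-s_j\le3\cdot4^{-j}$. Thus for each $j\ge0$ there is a countable measurable partition $\{\Xi_{jl}\}_l$ such that, for $\xi\in\Xi_{jl}$, the difference $s_{j+1}-s_j$ is a fixed continuous function $q_{jl}$ with values in $[0,3\cdot4^{-j}]$. The convex function $f_{jl}=\int_{\Xi_{jl}}f\,d\mu$ is Lipschitz on $B$ with constant $L_{jl}=\int_{\Xi_{jl}}L\,d\mu$. Numbering the pairs with $q_{jl}\ne0$ by $k$, we obtain
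$$h'=v_0+\sum_kq_kf_k'\ \text{ on }B,\qquad\sum_k\|q_k\|_\infty L_k<\infty .$$

Extend $q_k$ and $f_k$ to $\mathbb R^n$, keeping the range of $q_k$ and the constant $L_k$. Theorem 3.4, applied to $q_k/\|q_k\|_\infty$ and $\|q_k\|_\infty f_k$, gives convex $g_k$ with $g_k(0)=0$, $g_k'=q_kf_k'+v_k$ and $|v_k|\le\|q_k\|_\infty L_k+2^{-k}$. The Lipschitz constants of the $g_k$ are summable, so $g=\sum_kg_k$ is finite convex and its directional derivatives may be computed termwise. On $B$ we get $(h-g)'=v_0-\sum_kv_k$, which is continuous. □

## 5 Uniformly smooth weights

We now show that splitting need not cost any regularity. Let $X$ be a Hilbert space, and let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Suppose $p$ is smooth and
$$|\nabla p(x)-\nabla p(y)|\le\omega(|x-y|)\quad\forall x,y\in X. \tag{5.1}$$
We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$.

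As in a paraproduct [Bon81], we decompose $p$ by scales and pair each piece with its own smoothing of $f$. The next lemma is a form of Ilmanen's insertion lemma (cf. [Kry18]); its convex envelope argument comes from [KiK01, ALM18].

**Lemma 5.1.** *For each $t>0$ there is a smooth $P_t$ with $|p-P_t|\le t\omega(t)/2$, $|\nabla p-\nabla P_t|\lesssim\omega(t)$ and $\operatorname{Lip}\nabla P_t\lesssim\omega(t)/t$.*

**Proof.** Let $\kappa=\omega(t)/t$ and $\bar p(y;x)=p(x)+\langle\nabla p(x),y-x\rangle$. Since $\omega(s)\le\kappa(t+s)$, we have $|p(y)-\bar p(y;x)|\le\kappa(t^2/2+|y-x|^2)$. Hence
$$p^+(y)=\inf_x\{\bar p(y;x)+\kappa|y-x|^2\}+\kappa t^2/2,\qquad p^-(y)=\sup_x\{\bar p(y;x)-\kappa|y-x|^2\}-\kappa t^2/2$$
satisfy $p-\kappa t^2/2\le p^-\le p\le p^+\le p+\kappa t^2/2$.

Let $\check\phi$ be the greatest convex minorant of $\phi=p^++\kappa|\cdot|^2$. It majorizes the convex function $p^-+\kappa|\cdot|^2$, so it is locally bounded and continuous. As $\phi-2\kappa|\cdot|^2$ is concave, $\frac12[\check\phi(\cdot+d)+\check\phi(\cdot-d)]-2\kappa|d|^2$ is a convex minorant of $\phi$. Therefore
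$$0\le\check\phi(x+d)+\check\phi(x-d)-2\check\phi(x)\le4\kappa|d|^2,$$
so $\check\phi$ has a $4\kappa$-Lipschitz gradient. The function $P_t=\check\phi-\kappa|\cdot|^2$ lies between $p^-$ and $p^+$, and thus obeys the first and third bounds. The second follows by expanding $p-P_t$ to first order along a step of length $t$. □

We select scales by a rule familiar from interpolation theory (cf. [BrK91]). Let $t_0=1$, and for $t_j>0$ write $\omega_j=\omega(t_j)$ and $\kappa_j=\omega_j/t_j$. If $\sup_{t>0}\omega(t)/t>2\kappa_j$, let $t_{j+1}$ be the largest $t\in(0,t_j)$ with $\omega(t)\le\omega_j/2$ and $\omega(t)/t\ge2\kappa_j$. Otherwise set $t_{j+1}=\omega_{j+1}=0$, $\kappa_{j+1}=2\kappa_j$ and $P_0=p$, and let $j$ be the last index in the sums below; in this case $\operatorname{Lip}\nabla p\le\kappa_{j+1}$. Either way,
$$\omega_{j+1}\le\omega_j/2,\qquad\kappa_{j+1}\ge2\kappa_j,\qquad\text{with at least one equality.} \tag{5.2}$$

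**Lemma 5.2.** *$\sum_j\min\{\omega_j,\kappa_{j+1}s\}\le6\omega(s)$ for all $s>0$.*

**Proof.** For $s>1$ use $\sum_j\omega_j\le2$. Otherwise $t_{J+1}<s\le t_J$ for some $J$, so $\omega_{J+1}\le\omega(s)$ and $\kappa_Js\le\omega(s)$. By (5.2), the terms with $j<J$ sum to at most $2\kappa_Js$, and those with $j>J$ to at most $2\omega_{J+1}$. The equality in (5.2) bounds the $J$th term by one of these two numbers. □

**Theorem 5.3.** *Let $X$ be a Hilbert space and $h=\sum_{i=1}^mp_if_i$. Suppose $\nabla p_i$ has modulus of continuity $\beta_i\omega$ on $X$. Suppose that, on $B_1$, we have $p_i\ge0$, $|\nabla p_i|\le\beta_i$, $|f_i|\le L_i$, and $f_i$ is convex and $L_i$-Lipschitz. Put $\Lambda=\sum_i\beta_iL_i$. Then $h=g+r$ on $B_1$, with $g$ convex and*
$$|\nabla r(x)|\lesssim\Lambda,\qquad|\nabla r(x)-\nabla r(y)|\lesssim\Lambda\,\omega(|x-y|)\qquad\forall x,y\in B_1 .$$

**Proof.** By scaling and summation, we may assume $m=\beta_1=L_1=1$, drop the index, and take $f$ convex and $1$-Lipschitz on $X$. Let $q_j=P_{t_{j+1}}-P_{t_j}$. By Lemma 5.1, $p=P_1+\sum_jq_j$ and
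$$|q_j|\le\omega_j,\qquad|\nabla q_j|\lesssim\omega_j,\qquad\operatorname{Lip}\nabla q_j\lesssim\kappa_{j+1}.$$
Put $\lambda_j=\omega_j/\kappa_{j+1}\le1$ and $F_j=E_{\lambda_j}f$. Then $0\le f-F_j\le\lambda_j/2$ and $|\nabla F_j|\le1$. Since $X$ is a Hilbert space, $\operatorname{Lip}\nabla F_j\le1/\lambda_j$. Hence $r_j=(q_j-\omega_j)F_j$ satisfies
$$|r_j|+|\nabla r_j|\lesssim\omega_j,\qquad\operatorname{Lip}\nabla r_j\lesssim\kappa_{j+1}\qquad\text{on }B_1 .$$
By Lemma 5.2, $\tilde r=\sum_jr_j$ obeys the required bounds. What remains is
$$\tilde g=pf-\tilde r=P_1f+\sum_j\gamma_j,\qquad\gamma_j=q_j(f-F_j)+\omega_jF_j .$$

Fix $x,y\in B_1$ and $s\in\partial f(x)$. Let $\alpha_\phi=\Delta\phi-\langle\nabla\phi(x),y-x\rangle$ denote the linearization error, where gradients are computed by the product rule with $s$ in place of $\nabla f(x)$. The identity $\alpha_{\phi\psi}=\phi(x)\alpha_\psi+\psi(x)\alpha_\phi+\Delta\phi\,\Delta\psi$ gives
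$$\alpha_{\gamma_j}=q_j(x)\alpha_f+[\omega_j-q_j(x)]\alpha_{F_j}+(f-F_j)(x)\,\alpha_{q_j}+\Delta q_j\,\Delta(f-F_j).$$
The second term is nonnegative. The last two are $\lesssim\omega_j|y-x|^2$ in absolute value, since $\lambda_j\kappa_{j+1}=\omega_j$. Similarly, $|\alpha_{P_1f}-P_1(x)\alpha_f|\lesssim|y-x|^2$. The series of gradients converges absolutely, so summation yields an absolute constant $c$ with
$$\alpha_{\tilde g}\ge p(x)\alpha_f-c|y-x|^2\ge-c|y-x|^2 .$$
Thus $g=\tilde g+c|\cdot|^2$ has a subgradient at each point of $B_1$, and is convex there. Finally, $r=\tilde r-c|\cdot|^2$ still obeys the bounds, because $t\le2\omega(t)$ on $[0,2]$. □

**Remark 5.4.** The order of the modulus is optimal. Take $X=\mathbb R$, $f\equiv1$ and $p(x)=1-\int_0^{x_+}\omega$. Every splitting on $B_1$ has $r'(0)-r'(t)\ge p'(0)-p'(t)=\omega(t)$ for $0<t<1$.

## 6 Obstructions to splitting

Among separable spaces, the hypothesis of Theorem 4.1 is necessary, even for a single weight that is affine near the point considered.

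**Theorem 6.1.** *Let $X$ be a separable Banach space. Then $X^*$ is separable if and only if every product of a smooth nonnegative function and a continuous convex function on $X$ splits near each point.*

**Proof.** Theorem 4.1 gives one direction. For the other, write $X=Y\times\mathbb R$. The function $h(y,t)=(1+t)|y|$ agrees with such a product near $0$. Suppose $r$ is smooth and $h-r$ is convex on $\{|y|<2\delta,\ |t|<\delta\}$. For $0<t<\delta$, the midpoint inequality for the points $(y,-t)$ and $(0,t)$ reads
$$R_t(y):=2r(y/2,0)-r(y,-t)-r(0,t)\ge t|y|,\qquad|y|<2\delta .$$
Since $r$ is differentiable, $R_t(0)=o(t)$. Fix $t$ with $R_t(0)<t\delta$, and a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(R_t(0))=1$ and $\chi=0$ on $[t\delta,\infty)$. Then $\chi\circ R_t$ vanishes for $|y|\ge\delta$, so it extends to a nonzero smooth function on $Y$ with bounded support. A separable Banach space carrying such a function has a separable dual [DGZ93, Thm II.5.3]. Hence $Y^*$ and $X^*$ are separable. □

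In $\mathbb R^n$, the obstruction to splitting can lie in the shape of the set of kinks.

**Proposition 6.2.** *Let $c:\mathbb R^n\to\mathbb R$ be smooth. Then $h(x,t)=|t-c(x)|$ splits near $(0,c(0))$ if and only if $c$ is a difference of two smooth convex functions near $0$.*

**Proof.** If $c=a-b$ with $a,b$ smooth and convex, then $h=\max\{t+2b,\,2a-t\}-(a+b)$. Conversely, let $h-r$ be convex on a convex neighborhood $V\times I$ of $(0,c(0))$, with $r$ smooth. After subtracting a linear function from $r$ and shrinking $V\times I$, we have $|\partial r/\partial t|\le1/2$ and $c(V)\subset I$. The functions
$$\gamma_\pm(x)=\min_{t\in I}\{h(x,t)-r(x,t)\pm t/2\}=-r(x,c(x))\pm c(x)/2$$
are convex and smooth on $V$, and $c=\gamma_+-\gamma_-$. □

**Remark 6.3.** Pavlica [Pav05] constructed a smooth d.c. function $c$ on $\mathbb R^2$ that is not a difference of two convex functions differentiable at $0$. It has no such representation near $0$ either. Indeed, given a global d.c. representation, add $C_1|x|^2-C_2$ to both parts, so that they lie below the local parts near $0$ and above them on a small annulus. Taking maxima inside the annulus would extend the local representation to $\mathbb R^2$.

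For this $c$, the function $|t-c(x)|$ on $\mathbb R^3$ is both d.c. and lower-$C^1$, yet by Proposition 6.2 and Theorem 4.2 it is not of the form (1.1). So the class (1.1) is closed neither under maxima nor under smooth changes of variables.

**Remark 6.4.** The convex part of $pf$ cannot be given by a smooth pointwise formula unless $p$ is constant. Suppose $U$ is smooth on $\mathbb R^{n+1}$, and for every finite convex $f$ the function $U(\cdot,f(\cdot))$ is convex and differs from $pf$ by a smooth function. Taking $f=t+|\cdot-x|$ gives $\partial U(x,t)/\partial t=p(x)$. Hence $Np\ell+U(\cdot,0)$ is convex for all affine $\ell$ and all real $N$, so $p\ell$ is affine. The choices $\ell=1$ and then $\ell=p$ show that $p$ is constant.
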